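# Step sizes and forward inertia cannot force strong convergence of the CQ algorithm for split feasibility problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 47H09, 65K05, 90C25

**Keywords:** Split feasibility problem; CQ algorithm; Bregman projection; Step size; Strong convergence

**Abstract.** The CQ algorithm and Polyak's gradient algorithm are usually made strongly convergent by adding a Halpern step or a hybrid projection step. We prove that in infinite-dimensional Hilbert spaces no choice of step sizes can replace such a step. For metric projections, we construct one split feasibility problem, with a unique solution, on which the iterates stay at a positive distance from the solution for every other starting point and all nonnegative step sizes and inertial parameters. For strongly convex Bregman functions with Lipschitz gradients, a related problem prevents these algorithms from reducing the Bregman distance to the solution by more than a prescribed fraction, from any starting point in a half-space. Under weaker smoothness, a version holds for iterates confined to a prescribed ball. Finally, for metric projections, a third problem defeats all real step sizes, including negative ones, from every starting point outside a nowhere dense cone. Its gradient flow conserves a convex function.

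## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Gamma:=\{x\in C: Ax\in Q\}. \tag{1.1}$$

The standard method is Byrne's CQ algorithm [2],

$$x_{n+1}=P_C\big(x_n-\alpha_nA^*(I-P_Q)Ax_n\big), \tag{1.2}$$

which is the projected gradient method for $F(x)=\frac12\|(I-P_Q)Ax\|^2$. If $\Gamma\ne\emptyset$ and $\alpha_n\equiv\alpha\in(0,2/\|A\|^2)$, it converges weakly to a solution [3].

Much of the later work concerns the step size. López et al. [4] avoided the use of $\|A\|$ by taking

$$\alpha_n=\rho_n\frac{F(x_n)}{\|\nabla F(x_n)\|^2},\qquad 0<\rho_n<4. \tag{1.3}$$

Following Polyak [5], Wang [6] used a similar rule in the gradient algorithm

$$x_{n+1}=x_n-\alpha_n\big[(I-P_C)x_n+A^*(I-P_Q)Ax_n\big]. \tag{1.4}$$

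Liu, Li and Tan [7] asked for simple and efficient step sizes that do not depend on $\|A\|$. They proposed Armijo-type rules for versions of (1.2) and (1.4) that use Bregman distances [8] and inertial terms [9]. To obtain strong convergence, they followed the usual practice of adding a Halpern step [10] or a hybrid projection step [11]. Both devices return at every iteration to an anchor $x_0$.

The reason for this practice is a series of counterexamples. Strong convergence can fail for subgradient flows (Baillon [12]), for the proximal point algorithm (Güler [13]), and for alternating projections between a hyperplane and a cone (Hundal [14]; see also [15,16]). Recent examples treat the Douglas–Rachford algorithm for normal cones [17] and Cesàro means of alternating projections [18]. Closest to our work is [19], where FISTA and Nesterov's method fail to converge strongly, from specially chosen starting points, for arbitrary nonnegative inertial parameters.

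To our knowledge, these results do not cover unrestricted step sizes, which can change the behavior of a method. Long steps accelerate gradient descent [20], and negative steps make gradient descent–ascent converge [21]. If $C$ is a cone that touches a hyperplane $Q$ only at the origin, long steps in (1.2) even restore strong convergence (Remark 3). This leads to the following question: *Can a suitable choice of step sizes, perhaps helped by inertia or by a Bregman distance, guarantee strong convergence without an anchor?*

We answer this question in the negative. In each of our examples the problem is fixed first, and the parameters may then be chosen with complete knowledge of the problem and its solution. All examples have $C=H_1$, so they apply to (1.2) and (1.4) at once. The results are as follows.

(i) Consider algorithms that move from the current iterate along any nonnegative combination of the negative residuals computed so far. This class contains all nonnegative step sizes and all forward inertial terms. For strongly convex Bregman functions with Lipschitz gradients, there is an SFP on which no such algorithm, started in a given half-space, reduces the Bregman distance to the solution by more than a fraction $\varepsilon$. For the larger class of Bregman functions used in [7], an additive version holds for iterates in a prescribed ball (Theorem 1).

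(ii) For metric projections, there is one SFP on which all these algorithms stay away from the solution from *every* other starting point (Theorem 2). The same holds for its gradient flow.

(iii) For metric projections, there is an SFP on which arbitrary *real* step sizes, with or without forward inertia, fail from every starting point outside a nowhere dense cone (Theorem 3).

We borrow two ideas from [12,14–16]: slow rotation through successive coordinate planes with rapidly decreasing weights, and a convex set nearly tangent to a hyperplane. Since an orbit with arbitrary steps cannot be tracked, we construct convex functions that the admissible steps cannot decrease.

Section 2 collects notation and auxiliary facts. Section 3 describes two types of algorithms and proves the theorems. Section 4 applies them to particular methods and discusses their limits, and Section 5 concludes.

## 2. Preliminaries

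Let $e_1,e_2,\dots$ be the standard basis of $\ell_2$, and write $x^{(k)}=\langle x,e_k\rangle$. Inequalities between vectors are coordinatewise, $\ell_2^+=\{x:x\ge0\}$, and $x=x^+-x^-$ is the decomposition into positive and negative parts. The distance from $x$ to a set $K$ is $d(x,K)$. The polar of a cone $K$ is $K^\circ=\{w:\langle w,u\rangle\le0\ \ \forall u\in K\}$. A function is sublinear if it is convex and positively homogeneous.

**Definition 1.** Let $f$ be a differentiable convex function on a Hilbert space. Its Bregman distance is

$$D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle.$$

The function $f$ is $\delta$-strongly convex if $D_f(u,x)\ge\frac\delta2\|u-x\|^2$. In that case $D_f(\cdot,x)$ has a unique minimizer $\Pi_K^fx$ on every nonempty closed convex set $K$. We denote the minimum by $D_f(K,x)$.

If $f$ is $\delta$-strongly convex, then $\nabla f$ is a bijection and $\langle\nabla f(u)-\nabla f(x),u-x\rangle\ge\delta\|u-x\|^2$. If $\nabla f$ is $L$-Lipschitz, then $D_f(u,x)\le\frac L2\|u-x\|^2$.

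**Lemma 1** (see [22])**.**

(i) *$z=\Pi^f_Kx$ if and only if $z\in K$ and $\nabla f(x)-\nabla f(z)$ is an outer normal to $K$ at $z$.*

(ii) *If $h$ is continuous and convex, the nonzero outer normals to $\operatorname{epi}h$ occur at the points $(y,h(y))$. They have the form $\lambda(w,-1)$ with $\lambda>0$ and $w\in\partial h(y)$.*

(iii) *If $K$ is a closed convex cone, then $z=P_Kx$ if and only if $z\in K$, $x-z\in K^\circ$ and $\langle x-z,z\rangle=0$. In particular, $P_K$ is positively homogeneous and $\|P_Kx\|\le\|x\|$.*

**Definition 2.** A *chain* consists of closed convex cones $K_1\supset K_2\supset\cdots$ in $\ell_2$ with $\bigcap_kK_k=\{0\}$, and positive numbers $1\ge\theta_1\ge\theta_2\ge\cdots$ tending to $0$, such that

$$d(x,K_{k+1})\le d(x,K_k)+\theta_k\|x\|,\qquad\forall x\in\ell_2,\ k\ge1. \tag{2.1}$$

**Lemma 2.** *Let $\varepsilon>0$, and let $\omega\ge0$ satisfy $\omega(s)=o(s)$ as $s\downarrow0$. There is a chain such that $K_1=\{x:x^{(1)}\ge0\}$, one of the cones is $\ell_2^+$, and $\sum_k\omega(\theta_k)\le\varepsilon$.*

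**Proof.** For $0\le t\le\pi/2$ and $m\ge1$, put

$$\begin{aligned}
L_0(t)&=\{x: x^{(1)}\ge0,\ \|x^-\|\sin t\le x^{(1)}\cos t\},\\
L_m(t)&=\{x\ge0: x^{(i)}=0\ \text{for } i<m,\ \ x^{(m)}\sin t\le x^{(m+1)}\cos t\}.
\end{aligned}$$

These closed convex cones decrease in $t$, satisfy $L_m(\pi/2)=L_{m+1}(0)$ for $m\ge0$, and have intersection $\{0\}$.

Let $u\in L_m(t)$ and $t'>t$. A rotation of the pair $(u^{(m)},u^{(m+1)})$ through an angle at most $t'-t$ moves $u$ into $L_m(t')$. For $m=0$, rotate the pair $(\|u^-\|,u^{(1)})$ and rescale $u^-$ accordingly. Hence $d(u,L_m(t'))\le(t'-t)\|u\|$.

Choose integers $2\le N_0<N_1<\cdots$ with $N_m\,\omega(\pi/(2N_m))\le2^{-m-1}\varepsilon$. List the cones $L_m(i\pi/(2N_m))$, $0\le i<N_m$, in lexicographic order of $(m,i)$, and attach to each the number $\pi/(2N_m)$. The preceding estimate with $u=P_{K_k}x$ gives (2.1). □

## 3. Algorithms and nonconvergence analysis

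### 3.1. First type of algorithm: nonnegative steps with unlimited memory

We work under the following assumptions.

(A1) $H_1$ and $H_2$ are separable and infinite-dimensional, and $C=H_1$. We identify $H_1$ with $\ell_2$.

(A2) $f:H_1\to\mathbb R$ and $g:H_2\to\mathbb R$ are strongly convex with constants $\delta_1$ and $\delta_2$. Both are bounded and uniformly Fréchet differentiable on bounded sets.

Every pair $f,g$ admitted in [7] satisfies (A2). At times we also assume:

(A3) For some $\kappa\ge1$, the gradients $\nabla f$ and $\nabla g$ are Lipschitz with constants $\kappa\delta_1$ and $\kappa\delta_2$.

The *residual* of the SFP is

$$R(x)=A^*\big(\nabla g(Ax)-\nabla g(\Pi_Q^gAx)\big).$$

In the *metric case*, $f$ and $g$ equal $\frac12\|\cdot\|^2$, so that $R=\nabla F$ and $\kappa=1$.

---

**Algorithm 1** (Unanchored Bregman algorithm)

**Step 1:** Choose $x_0\in H_1$ and set $n=0$.

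**Step 2:** Choose any numbers $\alpha_{n,0},\dots,\alpha_{n,n}\ge0$ and define $x_{n+1}$ by

$$\nabla f(x_{n+1})=\nabla f(x_n)-\sum_{j=0}^n\alpha_{n,j}R(x_j). \tag{3.1}$$

Increase $n$ by one and repeat Step 2.

---

**Remark 1.** The coefficients may be unbounded, random, or dependent on the solution. Section 4 shows that inertial methods and methods with accumulated cuts have this form.

Given a chain, define the *level* of $x$ by $\ell(x)=\inf\{k\ge1:R(x)\in K_k^\circ\}$. Note that the polars $K_k^\circ$ increase with $k$. We also put

$$V_k(x):=D_f(0,x)-D_f(K_k,x)=\sup_{u\in K_k}\big\{\langle\nabla f(x),u\rangle-f(u)+f(0)\big\}. \tag{3.2}$$

Thus $0\le V_k(x)\le D_f(0,x)$. The next lemma shows that each level can be exploited only once, regardless of the number and length of the steps.

**Lemma 3.** *Let $a_k,b_k\ge0$ for $k\ge2$, with $a=\sum a_k<1$ and $b=\sum b_k<\infty$. Let $\{x_n\}$ be generated by Algorithm 1. Suppose that every $x_n$ has finite level and that*

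$$D_f(K_k,x_n)\le a_kD_f(0,x_n)+b_k\quad\text{whenever }k=\ell(x_n)\ge2. \tag{3.3}$$

*If $m\ge0$ and $\ell(x_j)=1$ for all $j<m$, then*

$$D_f(0,x_n)\ge(1-a)V_1(x_m)-b,\qquad\forall n\ge m.$$

**Proof.** Put

$$\gamma_k=\Big(1-\sum_{i=2}^ka_i\Big)V_1(x_m)-\sum_{i=2}^kb_i,\qquad k_n=\max\{1,\ell(x_0),\dots,\ell(x_{n-1})\}.$$

We prove that $V_{k_n}(x_n)\ge\gamma_{k_n}$ for $n\ge m$. This holds for $n=m$, since $k_m=1$.

Assume it holds for $n$, and write $k=k_{n+1}$. If $k>k_n$, then $k=\ell(x_n)$, and (3.3) yields

$$V_k(x_n)\ge(1-a_k)D_f(0,x_n)-b_k\ge(1-a_k)\gamma_{k_n}-b_k\ge\gamma_k.$$

If $k=k_n$, then $V_k(x_n)\ge\gamma_k$ by assumption.

All residuals in (3.1) belong to $K_k^\circ$. Hence $\langle\nabla f(x_{n+1}),u\rangle\ge\langle\nabla f(x_n),u\rangle$ for every $u\in K_k$, and (3.2) gives $V_k(x_{n+1})\ge V_k(x_n)\ge\gamma_k$. This completes the induction. The lemma follows because $D_f(0,x_n)\ge V_{k_n}(x_n)$. □

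We now construct problems that satisfy (3.3). Identify $H_2$ with $\ell_2\oplus\mathbb R$ and take

$$Ax=(x,0),\qquad Q=\operatorname{epi}h,\qquad h(y)=\sup_k\ \epsilon_k\big(d(y,K_k)-\tau_k\big)^+, \tag{3.4}$$

where the $\epsilon_k>0$ decrease and $0\le\tau_k\to0$. The function $h$ is convex and Lipschitz and vanishes only at $0$. Hence $\Gamma=\{0\}$.

For $x\ne0$, Lemma 1 provides $y$, $\lambda>0$ and $w\in\partial h(y)$ such that

$$\Pi_Q^gAx=(y,h(y)),\qquad \nabla g(x,0)-\nabla g(y,h(y))=\lambda(w,-1),\qquad R(x)=\lambda w. \tag{3.5}$$

We shall use the implication

$$h(y)>\epsilon_{k+1}\|y\|\quad\Longrightarrow\quad R(x)\in K_k^\circ. \tag{3.6}$$

To see it, note that the terms of (3.4) with index above $k$ are at most $\epsilon_{k+1}\|\cdot\|$. So near $y$ the function $h$ is the maximum of the terms with index $j\le k$. For $u\in K_k$, $s>0$ and $j\le k$, we have $d(y+su,K_j)\le d(y,K_j)$. Therefore $h(y+su)\le h(y)$ for small $s$, and $\langle w,u\rangle\le0$.

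**Lemma 4.** *Assume (A1)–(A3). Given a chain, take $\tau_k=0$, $\epsilon_1=1/(2\sqrt\kappa)$ and $\epsilon_{k+1}=\epsilon_k\theta_k/3$ in (3.4). Then*

$$R(x)\notin K_k^\circ\quad\Longrightarrow\quad d(x,K_k)\le\theta_k\|x\|. \tag{3.7}$$

**Proof.** Suppose that $d(x,K_k)>\theta_k\|x\|$. Comparing the Bregman projection in (3.5) with the point $(x,h(x))\in Q$, we get $\|x-y\|\le\sqrt\kappa\,h(x)$. Since $h$ is $\epsilon_1$-Lipschitz and $h(0)=0$, it follows that $\|y\|\le\frac32\|x\|$ and $h(y)\ge\frac12h(x)$. Thus

$$h(y)>\tfrac12\epsilon_k\theta_k\|x\|\ge\epsilon_{k+1}\|y\|,$$

and (3.6) applies. □

**Lemma 5.** *Assume (A1) and (A2), and let $M>0$. Given a chain, set $K_0=K_1$ and $\theta_0=\theta_1$. The parameters in (3.4), indexed by $k\ge0$, can be chosen so that, for $\|x\|\le M$ and $k\ge0$,*

$$R(x)\notin K_{k+1}^\circ\quad\Longrightarrow\quad d(x,K_k)\le2\theta_k. \tag{3.8}$$

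**Proof.** Since $0\in Q$, we have $\frac{\delta_2}2\|\Pi_Q^gAx-Ax\|^2\le D_g(0,Ax)$. Both $g$ and $\nabla g$ are bounded on bounded sets. So there is a number $N$, independent of $h$, that bounds $\|y\|$, $\|x-y\|$ and $\lambda$ in (3.5) whenever $\|x\|\le M$. Put $\tau_k=2^{-k}\theta_k$, and choose decreasing $\epsilon_k>0$ with

$$2N^2\epsilon_{k+1}\le\delta_2\tau_k^2,\qquad N\epsilon_{k+2}<\epsilon_{k+1}(\tau_k-\tau_{k+1}).$$

Let $R(x)\notin K_{k+1}^\circ$. By (3.6), $h(y)\le N\epsilon_{k+2}$, and hence $d(y,K_{k+1})<\tau_k$. All terms of (3.4) with index at most $k$ therefore vanish near $y$, so $\|w\|\le\epsilon_{k+1}$. Strong monotonicity of $\nabla g$ gives

$$\delta_2\|x-y\|^2\le\lambda\big(\langle w,x-y\rangle+h(y)\big)\le2N^2\epsilon_{k+1}\le\delta_2\tau_k^2.$$

Thus $d(x,K_k)\le\|x-y\|+d(y,K_{k+1})\le2\tau_k\le2\theta_k$. □

**Theorem 1.** *Assume (A1) and (A2), and let $0<\varepsilon<1$.*

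(i) *If (A3) holds, there is an SFP with $\Gamma=\{0\}$, depending only on $\kappa$ and $\varepsilon$, on which every sequence generated by Algorithm 1 with $x_0^{(1)}\ge0$ satisfies*

$$D_f(0,x_n)\ge(1-\varepsilon)D_f(0,x_0),\qquad\forall n\ge0.$$

*For an arbitrary $x_0$, we have $\inf_n\|x_n\|>0$ unless $\nabla f(x_0)-\nabla f(0)$ lies on the half-line $\{-se_1:s\ge0\}$. Here $A$ is an isometry onto a hyperplane and $Q$ is a cone.*

(ii) *Without (A3), for every $M>0$ there is an SFP with $\Gamma=\{0\}$ on which every sequence generated by Algorithm 1 with $x_0^{(1)}\ge0$ and $\sup_n\|x_n\|\le M$ satisfies*

$$D_f(0,x_n)\ge D_f(0,x_0)-\varepsilon,\qquad\forall n\ge0.$$

**Proof.** (i) Take the chain of Lemma 2 for $\omega(s)=4\kappa s^2$, and the problem of Lemma 4. The origin has level $1$. If $x\ne0$, then $d(x,K_k)$ is nondecreasing and eventually positive, while $\theta_k\to0$. So $\ell(x)$ is finite by (3.7).

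If $k=\ell(x)\ge2$, then (3.7) and (2.1) give $d(x,K_k)\le2\theta_{k-1}\|x\|$. Hence

$$D_f(K_k,x)\le2\kappa\delta_1\theta_{k-1}^2\|x\|^2\le4\kappa\theta_{k-1}^2D_f(0,x).$$

Lemma 3 with $m=0$ yields $D_f(0,x_n)\ge(1-\varepsilon)V_1(x_0)$.

If $x_0\in K_1$, then $V_1(x_0)=D_f(0,x_0)$. In general, $V_1(x_0)>0$ unless $\Pi_{K_1}^fx_0=0$. By Lemma 1(i), this exception means that $\nabla f(x_0)-\nabla f(0)\in K_1^\circ$, which is the stated half-line.

(ii) Put

$$\omega(s)=\sup\{D_f(x+v,x):\|x\|\le M,\ \|v\|\le(2+2M)s\}.$$

By (A2), $\omega(s)=o(s)$. Take the chain of Lemma 2 with $\sum_{k\ge1}\omega(\theta_k)\le\varepsilon/2$, and the problem of Lemma 5. By (3.8), every $x$ with $\|x\|\le M$ has finite level. If $k=\ell(x)\ge2$, then (3.8) and two applications of (2.1) give $d(x,K_k)\le(2+2M)\theta_{k-2}$. Now apply Lemma 3 with $m=0$, $a_k=0$ and $b_k=\omega(\theta_{k-2})$. □

In the metric case, the exceptional starting points can be removed entirely.

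**Theorem 2.** *Assume (A1) and consider the metric case. There is an SFP with $\Gamma=\{0\}$ on which every sequence generated by Algorithm 1 from any $x_0\ne0$ satisfies $\inf_n\|x_n\|>0$.*

**Proof.** By deleting the first cones of a chain from Lemma 2, we obtain a chain with $K_1=\ell_2^+$ and $4\sum\theta_k^2\le\frac12$. Let $h$ be the function of Lemma 4 for $\kappa=1$, and let $R_0$ be the corresponding residual.

Fix a bijection between the positive integers and $\mathbb Z$, and let $S$ be the bilateral shift that it induces on $\ell_2$. Put $B=I+S$ and

$$H_2=\ell_2\oplus(\ell_2\oplus\mathbb R),\qquad Ax=(Bx,(x,0)),\qquad Q=\ell_2^+\times\operatorname{epi}h.$$

Then $\Gamma=\{0\}$ and $R(x)=R_0(x)-B^*(Bx)^-$. The added term lies in $-\ell_2^+=K_1^\circ$, so (3.7) remains true for $R$. Since $V_1(x)=\frac12\|x^+\|^2$, the argument for Theorem 1(i) and Lemma 3 give

$$\|x_n\|^2\ge\tfrac12\|x_m^+\|^2\quad\text{for }n\ge m,\quad\text{provided }\ell(x_j)=1\text{ for all }j<m. \tag{3.9}$$

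The rest of the proof consists of three claims.

**Claim 1.** *If $x\le0$, then $R(x)=Tx$, where $T=(2+c)I+S+S^*$ and $c=\epsilon_1^2/(1+\epsilon_1^2)$. In particular, $\ell(x)=1$.*

We may assume $x\ne0$. Then $h(sx)=\epsilon_1s\|x\|$ for $s\ge0$. Moreover, $w=\epsilon_1x/\|x\|$ is a subgradient of $h$ along this ray, because $\langle w,y\rangle\le\epsilon_1d(y,K_1)\le h(y)$ for all $y$. By Lemma 1, the projection of $(x,0)$ onto $\operatorname{epi}h$ is $(x,\epsilon_1\|x\|)/(1+\epsilon_1^2)$. Hence $R_0(x)=cx$. Finally, $-B^*(Bx)^-=B^*Bx$, which proves the claim.

Note that $T=B^*B+cI$ is invertible.

**Claim 2.** *If $\inf_n\|x_n\|=0$, then $T^{-k}(-x_0)\ge0$ for every $k\ge0$.*

If some iterate is $0$, we set all later coefficients equal to zero. So we may assume that a subsequence of $\{x_n\}$ tends to $0$. Then $x_n\le0$ for all $n$, since otherwise Claim 1 and (3.9) would apply to the first $m$ with $x_m^+\ne0$.

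Put $z_n=-x_n\ge0$. By (3.1) and Claim 1, for $n>m$ the vector $T^{-1}(z_m-z_n)$ is a nonnegative combination of $z_0,\dots,z_{n-1}$. Suppose that $T^{-k}z_j\ge0$ for all $j$. Then $T^{-k-1}(z_m-z_n)\ge0$. Letting $n\to\infty$ along the subsequence gives $T^{-k-1}z_m\ge0$ for all $m$. The claim follows by induction.

**Claim 3.** *If $w_k:=T^{-k}z\ge0$ for all $k\ge0$, then $z=0$.*

Suppose that $z\ne0$. Under the Fourier transform, $T$ is multiplication by $\zeta(t)=2+c+2\cos t$, which is positive and strictly decreasing on $[0,\pi]$. The function $|\hat z|^2$ is even. Let $t_0\in(0,\pi]$ be the largest point of the support of the measure $|\hat z(t)|^2dt$ on $[0,\pi]$. The probability measures proportional to $\zeta^{-2k}|\hat z|^2dt$ concentrate at $t_0$ as $k\to\infty$. Hence, for every $j\ge1$,

$$0\le\frac{\langle S^jw_k,w_k\rangle}{\|w_k\|^2}=\frac{\int_0^\pi\cos(jt)\,\zeta^{-2k}|\hat z|^2\,dt}{\int_0^\pi\zeta^{-2k}|\hat z|^2\,dt}\longrightarrow\cos(jt_0).$$

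But $\cos(jt_0)<0$ for some $j$, a contradiction.

Claims 2 and 3 prove the theorem. □

### 3.2. Second type of algorithm: steps of arbitrary sign

In this subsection we assume (A1) and consider the metric case, with $H_2=\ell_2\oplus\mathbb R$ and $Ax=(x,0)$.

---

**Algorithm 2** (Inertial CQ algorithm with real step sizes)

**Step 1:** Choose $x_0\in H_1$ and set $n=0$.

**Step 2:** Choose any $\alpha_n\in\mathbb R$ and any $\beta_{n,j}\ge0$ for $j<n$, and compute

$$x_{n+1}=x_n-\alpha_nR(x_n)+\sum_{j<n}\beta_{n,j}(x_n-x_j). \tag{3.10}$$

Increase $n$ by one and repeat Step 2.

---

Lemma 3 no longer applies, because a negative step can undo earlier steps and a level can then be crossed many times. We shall instead construct a convex function that has, at every point, a subgradient exactly orthogonal to $R$.

The building block is a pair of planar functions whose level curves are made of segments and mutually orthogonal logarithmic spirals. For $0<\eta<\pi/4$, define

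$$\begin{aligned}
\varphi(a,b)&=\max_{0\le t\le\pi/2}e^{(t-\pi/2)\tan\eta}(a\cos t+b\sin t),\\
\psi(a,b)&=\max_{0\le t\le\pi/2}e^{-t\cot\eta}(a\sin t-b\cos t).
\end{aligned}\tag{3.11}$$

Put $q=e^{-(\pi/2)\tan\eta}$ and $\tilde q=e^{-(\pi/2)\cot\eta}$.

**Lemma 6.** *The functions $\varphi$ and $\psi$ are sublinear and nondecreasing in $a$. For $a\ge0$, the following statements hold.*

(i) *$q\|(a,b^+)\|\le\varphi(a,b)\le\|(a,b^+)\|$ and $\max\{\tilde qa,b^-\}\le\psi(a,b)\le\|(a,b^-)\|$.*

(ii) *If $(a,b)\ne0$, the two maxima in (3.11) have the same unique maximizer $t$. Both functions are differentiable at $(a,b)$, and their gradients are orthogonal. Moreover, $\nabla\psi$ is Lipschitz on $\{a\ge1/8\}$.*

(iii) *If $b\le-a$, this maximizer is $0$ and $\psi(a,b)=-b$. If $a\le b\tan\eta$, it is $\pi/2$ and $\varphi(a,b)=b$.*

**Proof.** Each function is a maximum of linear forms in which the coefficient of $a$ is nonnegative. This gives the first assertion.

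Without the exponential factors, the two maxima equal $\|(a,b^+)\|$ and $\|(a,b^-)\|$. The factors lie in $[q,1]$ and $[\tilde q,1]$, respectively. Together with the choices $t=0$ and $t=\pi/2$ for $\psi$, this proves (i).

Write $(a,b)=r(\cos\vartheta,\sin\vartheta)$ with $r>0$ and $|\vartheta|\le\pi/2$. The derivatives in $t$ of the two expressions in (3.11) are

$$\frac{re^{(t-\pi/2)\tan\eta}}{\cos\eta}\sin(\vartheta+\eta-t)\qquad\text{and}\qquad\frac{re^{-t\cot\eta}}{\sin\eta}\sin(\vartheta+\eta-t).$$

Since $|\vartheta+\eta-t|<\pi$, both have the unique maximizer $t=\min\{\pi/2,(\vartheta+\eta)^+\}$. This gives (iii).

Uniqueness of the maximizer implies differentiability, with

$$\nabla\varphi=e^{(t-\pi/2)\tan\eta}(\cos t,\sin t),\qquad\nabla\psi=e^{-t\cot\eta}(\sin t,-\cos t).$$

These vectors are orthogonal, and $t$ is a Lipschitz function of $(a,b)$ on $\{a\ge1/8\}$. □

Fix $0<\varepsilon<1$. Choose angles $\eta_k\in(0,\pi/4)$ so small that the corresponding constants satisfy $\prod_kq_k\ge1-\varepsilon$, and let $\varphi_k,\psi_k$ be the corresponding functions. On $\ell_2$, define $\Phi_0=\Psi_0=0$ and

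$$\Phi_k(x)=\varphi_k\big(\Phi_{k-1}(x),x^{(k)}\big),\qquad\Psi_k(x)=\psi_k\big(\Phi_{k-1}(x),x^{(k)}\big).$$

By Lemma 6 and induction, these functions are sublinear and take values in $[0,\|x\|]$. In particular, they are $1$-Lipschitz. The function $\Phi=\limsup_k\Phi_k$ is also sublinear, and Lemma 6(i) gives

$$(1-\varepsilon)\|x^+\|\le\Phi(x)\le\|x^+\|. \tag{3.12}$$

If $\Psi_k(x)=0$ for all $k$, then Lemma 6(i) shows that $x\ge0$ and that every $\Phi_k(x)$ vanishes. Thus

$$x\ne0\quad\Longrightarrow\quad\Psi_k(x)>0\ \text{ for some }k. \tag{3.13}$$

Given $x$, let $(\mu_k,\mu_k')\ge0$ be the coefficients of a linear form that attains the maximum in the definition of $\varphi_k(\Phi_{k-1}(x),x^{(k)})$. Set

$$u_0=0,\qquad u_k=\mu_ku_{k-1}+\mu_k'e_k. \tag{3.14}$$

By induction, $\langle u_k,\cdot\rangle\le\Phi_k$, with equality at $x$. Hence $u_k\in\partial\Phi_k(x)$ and $\|u_k\|\le1$.

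**Lemma 7.** *For every $k\ge1$ there are constants $\sigma_k\in(0,1)$ and $\Lambda_k>0$ with the following property. If $\Psi_k(x)>0$ and $\Psi_{k-1}(x)\le\sigma_k\Psi_k(x)$, then $\Psi_k$ is differentiable at $x$,*

$$\Psi_k(x+v)\le\Psi_k(x)+\langle\nabla\Psi_k(x),v\rangle+\frac{\Lambda_k\|v\|^2}{\Psi_k(x)},\qquad\forall v\in\ell_2, \tag{3.15}$$

*and $\langle u_m,\nabla\Psi_k(x)\rangle=0$ for all $m\ge k$.*

**Proof.** By homogeneity, assume that $\Psi_k(x)=1$. For $k\ge2$, put $r=\frac1{16}\tan\eta_{k-1}$ and $\sigma_k=\tilde q_{k-1}r$. For $k=1$, put $r=\sigma_1=\frac1{16}$. Let $U$ be the ball of radius $r$ about $x$.

**Case 1.** Suppose that $\Phi_{k-1}(x)\le\frac14$. By Lemma 6(i), $x^{(k)}\le-\frac34$. Every $y\in U$ then satisfies $y^{(k)}\le-\frac12\le-\Phi_{k-1}(y)$. By Lemma 6(iii), $\Psi_k(y)=-y^{(k)}$ on $U$, and $\mu_k'=0$. Therefore $\nabla\Psi_k(x)=-e_k$ is orthogonal to $u_k$.

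**Case 2.** Suppose that $\Phi_{k-1}(x)>\frac14$, so that $k\ge2$. By Lemma 6(i),

$$\Phi_{k-2}(x)\le\Psi_{k-1}(x)/\tilde q_{k-1}\le r,\qquad\text{and hence}\qquad x^{(k-1)}\ge\tfrac3{16}.$$

For $y\in U$, we get $y^{(k-1)}\ge\frac18$ and $\Phi_{k-2}(y)\le2r\le y^{(k-1)}\tan\eta_{k-1}$. By Lemma 6(iii), $\Phi_{k-1}(y)=y^{(k-1)}$ on $U$. Consequently,

$$\Phi_k(y)=\varphi_k(y^{(k-1)},y^{(k)}),\qquad\Psi_k(y)=\psi_k(y^{(k-1)},y^{(k)})\qquad\text{on }U.$$

Lemma 6(ii) shows that $u_k=\nabla\Phi_k(x)$ is orthogonal to $\nabla\Psi_k(x)$.

In both cases, $\nabla\Psi_k$ is Lipschitz on $U$ with a constant independent of $x$. This gives (3.15) for $\|v\|\le r$. For $\|v\|>r$, the error of the linear approximation is at most $2\|v\|\le2\|v\|^2/r$.

Finally, $\nabla\Psi_k(x)$ is supported on the first $k$ coordinates. By (3.14), the restriction of $u_m$ to these coordinates is a multiple of $u_k$. □

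The next lemma turns a sufficiently smooth sublinear function into an SFP.

**Lemma 8.** *Let $h:\ell_2\to\mathbb R$ be sublinear and positive away from $0$. Suppose that for every $x$ with $h(x)=1$ there is a vector $p(x)$ with $\|p(x)\|\le\frac12$ and*

$$h(x+v)\le1+\langle p(x),v\rangle+\tfrac14\|v\|^2,\qquad\forall v\in\ell_2. \tag{3.16}$$

*Then there is a closed convex cone $Q\subset\ell_2\oplus\mathbb R$ such that $\Gamma=\{0\}$ and $R(x)=p(x)$ whenever $h(x)=1$.*

**Proof.** Convexity and (3.16) imply that $p(x)$ is the gradient of $h$ at $x$. By sublinearity, $\langle p(x),\cdot\rangle\le h$ and $\langle p(x),x\rangle=1$.

Let $h(x)=h(y)=1$. Combine $\langle p(y),x+v\rangle\le h(x+v)$ with (3.16) for $v=2(p(y)-p(x))$. This gives

$$\langle p(y),x\rangle\le1-\|p(x)-p(y)\|^2. \tag{3.17}$$

Consider the unit vectors $\nu(x)=\big(p(x),-\sqrt{1-\|p(x)\|^2}\big)$. Since $\|p\|\le\frac12$, we have $\|\nu(x)-\nu(y)\|^2\le\frac43\|p(x)-p(y)\|^2$. Define

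$$Q=\{z:\langle\nu(y),z\rangle\le0\ \text{ whenever }h(y)=1\}.$$

For $z=Ax-\nu(x)$, inequality (3.17) yields

$$\langle\nu(y),z\rangle=\langle p(y),x\rangle-1+\tfrac12\|\nu(x)-\nu(y)\|^2\le0,$$

with equality for $y=x$. By Lemma 1(iii), $P_QAx=z$. Hence $Ax\notin Q$ and $R(x)=A^*\nu(x)=p(x)$. Every nonzero vector is a positive multiple of such an $x$, so $\Gamma=\{0\}$. □

**Theorem 3.** *Assume (A1), consider the metric case, and let $0<\varepsilon<1$. There are an SFP with $\Gamma=\{0\}$ and a continuous convex function $\Phi$ satisfying (3.12) such that*

$$\Phi\big(x-\alpha R(x)\big)\ge\Phi(x),\qquad\forall x\in\ell_2,\ \forall\alpha\in\mathbb R. \tag{3.18}$$

*Here $A$ is an isometry onto a hyperplane and $Q$ is a cone. Every sequence generated by Algorithm 2 on this problem satisfies*

$$\|x_n\|\ge(1-\varepsilon)\|x_0^+\|,\qquad\forall n\ge0.$$

*In particular, it stays at a positive distance from the solution whenever $x_0$ is outside the nowhere dense cone $-\ell_2^+$.*

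**Proof.** Choose $\epsilon_k>0$ such that

$$\sum_{k\ge1}(1+\Lambda_k)\epsilon_k^2\le\tfrac14,\qquad 2^{k+1}\epsilon_k\le\sigma_k\epsilon_{k-1}\quad(k\ge2). \tag{3.19}$$

Put $G(x)=(\epsilon_k\Psi_k(x))_{k\ge1}\in\ell_2^+$ and $\tau=(2^{-k})_{k\ge1}$, and define

$$h(x)=\min\big\{\lambda\ge0:\|(G(x)-\lambda\tau)^+\|\le\lambda\big\}.$$

This implicit smoothing of a maximum is modeled on the classical construction of a smooth norm on $c_0$; see [23].

If $\lambda$ and $\lambda'$ are admissible for $x$ and $x'$, then $\lambda+\lambda'$ is admissible for $x+x'$. Since $h$ is also positively homogeneous, it is sublinear. By (3.13), it is positive away from $0$.

Fix $x$ with $h(x)=1$. By continuity, $s=(G(x)-\tau)^+$ is a unit vector. Call $k$ *active* if $s^{(k)}>0$.

**Claim 1.** *There are finitely many active indices, and Lemma 7 applies to each of them.*

An active index satisfies $2^{-k}<\epsilon_k\Psi_k(x)\le\epsilon_k\|x\|$, while $2^k\epsilon_k\to0$ by (3.19). So there are only finitely many. If $k\ge2$ is active, then $\epsilon_{k-1}\Psi_{k-1}(x)\le2$ because $\|s\|=1$. Hence

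$$\Psi_{k-1}(x)\le\frac{2^{k+1}\epsilon_k}{\epsilon_{k-1}}\Psi_k(x)\le\sigma_k\Psi_k(x).$$

For $k=1$ this inequality is trivial.

**Claim 2.** *The hypotheses of Lemma 8 hold with*

$$p(x)=\frac1{1+\langle s,\tau\rangle}\sum_{k\text{ active}}s^{(k)}\epsilon_k\nabla\Psi_k(x).$$

The Cauchy–Schwarz inequality and (3.19) give $\|p(x)\|\le\frac12$. For $v\in\ell_2$, put

$$\Delta=G(x+v)-G(x),\qquad\mu=\frac{\langle s,\Delta\rangle+\|\Delta\|^2}{1+\langle s,\tau\rangle}\ge-\frac14.$$

Since $G(x)-\tau\le s$ and $\|\tau\|^2\le\frac12$, we have

$$\begin{aligned}
\|(G(x+v)-(1+\mu)\tau)^+\|^2&\le\|s+\Delta-\mu\tau\|^2\\
&\le1+2\langle s,\Delta\rangle-2\mu\langle s,\tau\rangle+2\|\Delta\|^2+\mu^2=(1+\mu)^2.
\end{aligned}$$

Thus $h(x+v)\le1+\mu$.

Next, $\|\Delta\|^2\le\|v\|^2\sum_k\epsilon_k^2$. By (3.15) and the inequality $s^{(k)}\le\epsilon_k\Psi_k(x)$,

$$\langle s,\Delta\rangle\le\sum_{k\text{ active}}s^{(k)}\epsilon_k\langle\nabla\Psi_k(x),v\rangle+\|v\|^2\sum_k\Lambda_k\epsilon_k^2.$$

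In view of (3.19), $\mu\le\langle p(x),v\rangle+\frac14\|v\|^2$. This proves (3.16).

Let $Q$ be the cone provided by Lemma 8.

**Claim 3.** *Every $x\in\ell_2$ admits a subgradient $u\in\partial\Phi(x)$ with $\langle u,R(x)\rangle=0$.*

For $x=0$, take $u=0$. Otherwise, by homogeneity, assume that $h(x)=1$. By Claim 1 and Lemma 7, $u_m$ is orthogonal to $R(x)=p(x)$ for all large $m$. Pass to a subsequence along which $\Phi_m(x)\to\Phi(x)$ and $u_m$ converges weakly to some $u$. Then $\langle u,\cdot\rangle\le\Phi$, with equality at $x$, and $\langle u,R(x)\rangle=0$. This proves the claim.

Claim 3 gives (3.18). Now let $\{x_n\}$ be generated by Algorithm 2, and suppose that $\Phi(x_0)\le\dots\le\Phi(x_n)$. Let $u$ be the subgradient of Claim 3 at $x_n$. Then

$$\Phi(x_{n+1})-\Phi(x_n)\ge\sum_{j<n}\beta_{n,j}\langle u,x_n-x_j\rangle\ge\sum_{j<n}\beta_{n,j}\big(\Phi(x_n)-\Phi(x_j)\big)\ge0.$$

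So $\Phi(x_n)$ is nondecreasing, and (3.12) yields $\|x_n\|\ge\Phi(x_n)\ge\Phi(x_0)\ge(1-\varepsilon)\|x_0^+\|$. □

## 4. Examples

We now apply the theorems to particular methods. Except where Bregman functions are mentioned, we consider the metric case.

**Example 1** (Step size rules)**.** Take $\alpha_{n,j}=0$ for $j<n$ in (3.1). Theorem 2 then covers (1.2) and (1.4) with constant steps, the rule (1.3), exact or backtracking line searches along $-R(x_n)$, Barzilai–Borwein steps, and all long-step or random nonnegative schedules. All of them fail on the same problem from every $x_0\ne0$.

For Bregman functions satisfying only (A2), fix $x_0\ne0$ with $x_0^{(1)}\ge0$. Apply Theorem 1(ii) with $M^2=2D_f(0,x_0)/\delta_1$ and $\varepsilon<D_f(0,x_0)$. Then every rule that makes $D_f(0,x_n)$ nonincreasing fails to give strong convergence. By [7, Lemma 7], this includes the Armijo rule of [7, Algorithm 1] when its inertial and Halpern steps are removed.

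**Example 2** (Inertia and accumulated cuts)**.** Let $x_{-1}=x_0$ and $\alpha_n,\beta_n\ge0$, and consider

$$\nabla f(y_n)=\nabla f(x_n)+\beta_n\big(\nabla f(x_n)-\nabla f(x_{n-1})\big),\qquad\nabla f(x_{n+1})=\nabla f(y_n)-\alpha_nR(y_n).$$

By induction, the interlaced sequence $x_0,y_0,x_1,y_1,\dots$ has the form (3.1). So do the heavy-ball method and nonlinear conjugate gradient methods with nonnegative parameters.

Alternatively, let $x_{n+1}$ be the Bregman projection of $x_n$ onto a nonempty intersection of half-spaces with outer normals $R(x_0),\dots,R(x_n)$. The optimality conditions again give (3.1). Thus keeping all earlier cuts does not help if the point being projected is the current iterate.

**Example 3** (Relaxed alternating projections)**.** In Theorem 3, identify $H_1$ with the hyperplane $E=A(H_1)$. Then (1.2) reads

$$x_{n+1}=x_n+\alpha_n(P_EP_Qx_n-x_n).$$

For $\alpha_n\equiv1$ we recover Hundal's theorem [14]. Theorem 3 gives one hyperplane and one cone that work for all real relaxation parameters.

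**Example 4** (Methods that store one vector)**.** Suppose that $x_{n+1}=W_n(x_n,R(x_n))$, where

$$W_n(Ux+b,Ur)=UW_n(x,r)+b$$

for all orthogonal operators $U$ and all vectors $b$. Then $W_n(x,r)-x$ is fixed by every orthogonal operator that fixes $r$, so it is a real multiple of $r$. By Theorem 3, no such method converges strongly on all consistent problems. Halpern's method shows that storing one more vector is enough.

**Example 5** (Gradient flows)**.** The residual $R=\nabla F$ is Lipschitz, so the solutions of $u'=-\nabla F(u)$ are locally uniform limits of Euler polygons. In Theorem 3, applying (3.18) in both time directions shows that $\Phi$ is constant along every trajectory.

In Theorem 2, inequality (3.9) gives $\|u(t)\|^2\ge\frac12\|u(s)^+\|^2$ for $t\ge s$. If $u(t)\to0$ strongly, then $u(t)\le0$ for all $t\ge0$. Hence $-u(t)=e^{-tT}z$ with $z=-u(0)$, and

$$T^{-k}z=\frac1{(k-1)!}\int_0^\infty t^{k-1}e^{-tT}z\,dt\ge0,\qquad\forall k\ge1.$$

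Claim 3 in the proof of Theorem 2 gives $z=0$. Thus $F$ is a convex function with Lipschitz gradient and a unique minimizer, and no nonconstant trajectory of its gradient flow converges strongly.

**Remark 2.** The main restrictions on the algorithms cannot be dropped.

(i) Let $J=I-\|A\|^{-2}R$ and $\Gamma\ne\emptyset$. By Wittmann's theorem [24], the Halpern iteration $y_{i+1}=\frac1{i+2}x_0+\frac{i+1}{i+2}Jy_i$, with $y_0=x_0$, converges strongly to a solution. It has the form (3.1) with the base point $x_n$ replaced by $x_0$.

(ii) The inertial step in [7] points backward: $y_n=x_n+\beta_n(x_{n-1}-x_n)$. Such steps can simulate an anchor. Let $x_{-1}=x_0$ and $x_{n+1}=y_n-\alpha_nR(y_n)$. Take $(\alpha_n,\beta_n)=(\|A\|^{-2},i/(i+1))$ for $n=2i$, and $(\alpha_n,\beta_n)=(0,1)$ for odd $n$. Then $x_{2i}=x_0$, and $\{y_{2i}\}$ is the Halpern sequence in (i). Hence the odd iterates converge strongly to a solution.

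Our theorems also make no claim about extragradient, quasi-Newton or averaging methods, which may withdraw part of an earlier step.

**Remark 3.** Step sizes can force strong convergence on special classes of problems. Let $C$ be a closed convex cone, and let $e$ be a unit vector with $\langle e,x\rangle>0$ on $C\setminus\{0\}$. Take $A=I$ and $Q=e^\perp$. By Lemma 1(iii), $z_t=P_C(x-te)$ satisfies

$$\|z_t\|^2+t\langle e,z_t\rangle=\langle x,z_t\rangle.$$

As $t\to\infty$, the points $z_t$ are bounded and $\langle e,z_t\rangle\to0$, so $z_t\to0$ weakly. The same identity then gives $\|z_t\|\to0$. Thus, for $x_n\in C$, a sufficiently long step in (1.2) halves $\|x_n\|$.

## 5. Conclusion

In infinite-dimensional Hilbert spaces, no rule for real step sizes and forward inertial parameters makes the CQ algorithm or Polyak's gradient algorithm strongly convergent on all consistent split feasibility problems. With nonnegative steps, failure can occur from every starting point other than the solution. Failure on a half-space of starting points persists for all strongly convex Bregman functions with Lipschitz gradients.

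Two questions remain open. We do not know whether one problem can defeat all real step sizes from every starting point that is not a solution. Nor do we know whether the bound $M$ in Theorem 1(ii) can be removed under (A2) alone.
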